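\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\A}{\mb{A}}\newcommand{\B}{\mb{B}}\newcommand{\D}{\mb{D}}
\newcommand{\F}{\mb{F}}\newcommand{\bH}{\mb{H}}\newcommand{\I}{\mb{I}}
\newcommand{\K}{\mb{K}}\newcommand{\M}{\mb{M}}\newcommand{\T}{\mb{T}}
\newcommand{\U}{\mb{U}}\newcommand{\V}{\mb{V}}\newcommand{\W}{\mb{W}}
\newcommand{\X}{\mb{X}}\newcommand{\Y}{\mb{Y}}\newcommand{\Z}{\mb{Z}}
\newcommand{\x}{\mb{x}}\newcommand{\y}{\mb{y}}\newcommand{\g}{\mb{g}}
\newcommand{\Sig}{\mb{\Sigma}}\newcommand{\Gam}{\mb{\Gamma}}\newcommand{\Del}{\mb{\Delta}}
\newcommand{\bbR}{\mathbb{R}}\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cL}{\mc{L}}\newcommand{\cM}{\mc{M}}
\newcommand{\wh}{\widehat}\newcommand{\eps}{\varepsilon}\newcommand{\ee}{\mathrm{e}}
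\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Minimax-Optimal Learning of Overcomplete Kronecker-Structured Dictionaries Without Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kronecker-structured (KS) dictionary represents matrix-valued data through two coordinate dictionaries of sizes $m_1\times p_1$ and $m_2\times p_2$. The known minimax lower bound for learning it covers every coefficient distribution with a given covariance. For unstructured dictionaries no estimator is consistent in this generality, because Gaussian coefficients leave a rotation undetermined. This paper shows that Kronecker structure removes the obstruction. If the coefficient covariance is known and is a typical perturbation of an arbitrary well-conditioned matrix, then second moments stably determine the dictionary, even at nearly quadratic overcompleteness. For comparable dimensions, the minimax risk from $N$ samples has order $(1+1/\mathrm{SNR})^2(m_1p_1+m_2p_2)/N$. For typical perturbations of a separable covariance, a polynomial-time estimator attains this risk at every fixed level of overcompleteness. It needs no initial guess, sparsity, independence or incoherence. A lower bound for low-degree polynomials indicates that efficient learning stops when the overcompleteness grows polynomially, long before identifiability does.
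\end{abstract}

\section{Introduction}

Dictionary learning asks for a matrix $\D\in\bbR^{m\times p}$, given noisy linear combinations of its columns with unknown coefficients. For images and other two-way data it is common to take $\D=\A\otimes\B$ with $\A\in\bbR^{m_1\times p_1}$ and $\B\in\bbR^{m_2\times p_2}$~\cite{hawe}. Such a \emph{Kronecker-structured} (KS) dictionary has about $d=m_1p_1+m_2p_2$ parameters. Shakeri, Bajwa and Sarwate~\cite[Theorem~1]{sbs16} proved that its minimax risk is at least of order $\sigma^2d/(N\|\Sig_x\|_2)$, where $N$ is the number of samples, $\sigma^2$ is the noise variance, and the coefficients follow any known zero-mean distribution with covariance $\Sig_x$. They asked for a learning scheme that attains their bounds.

For general coefficients this looks impossible. Gaussian coefficients are allowed, and they reveal only $\D\Sig_x\D^T$, which does not determine an unstructured dictionary. We show that the general bound is nevertheless achievable for KS dictionaries and typical $\Sig_x$. Let $\rho=p/m$ be the \emph{redundancy} of $\D$. Theorem~\ref{thm:rate} shows that $\D\Sig_x\D^T$ stably determines $\pm\D$, for $p_i$ nearly as large as $m_i^2$, and gives the minimax risk. Theorem~\ref{thm:alg}, the main result, attains this risk in polynomial time for every fixed redundancy. Its guarantee is global and uniform over dictionaries and coefficient distributions. The estimator uses polynomials of degree $O(\rho)$ when the two modes have similar sizes. Theorem~\ref{thm:deg} shows that polynomials of degree below $\rho/2$ fail even at an associated detection task.

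Earlier achievability results for KS dictionaries rely on sparse coefficients. The journal version~\cite{sbs18} of~\cite{sbs16}, which like it builds on Jung et al.~\cite{jung}, gives a partial converse for highly structured dictionaries in a local neighborhood and leaves tightness in general open. The works~\cite{ssb18,ghassemi} show that a sparse coding objective has a local minimum near the true dictionary, and~\cite{schwab} gives global optimality conditions for a regularized objective. The global algorithms of~\cite{bks,mss} treat unstructured overcomplete dictionaries through higher moments of sparse coefficients. Second-order blind identification~\cite{sobi,domanov} does allow Gaussian sources, but it needs several source covariance matrices that are all diagonal. Here there is a single covariance matrix.

With exact moments, our problem is to recover $\A$ and $\B$ from the image of a known fourth-order tensor under $\A\otimes\A\otimes\B\otimes\B$. The closest algorithmic work we know is that of Chizewer et al.~\cite{cemq}, who solve isomorphism of random tensors under square orthogonal and unitary matrices. Our matrices are neither orthogonal nor invertible. At most about a $1/\rho$ fraction of the tensor is visible, and the spectra of its unfoldings are not preserved. We instead average many tensor networks, each of which is only weakly informative. Tensor networks were used for estimation in~\cite{mw}. The idea that their superexponential number can offset a weak signal appears in the work of Kunisky, Moore and Wein~\cite{kmw} on tensor PCA, and correlating many small subgraph statistics is familiar from graph matching~\cite{bclss}. We also use the rounding algorithm of~\cite{nrv} and the moment estimates of~\cite{latala,aw}.

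\textbf{\textit{Notational Convention:}} Bold letters denote vectors and matrices, and $[k]=\{1,\dots,k\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm of a vector or a tuple of matrices is $|\cdot|$, and $\ip{\cdot}{\cdot}$ is the entrywise inner product. A \emph{contraction} is a matrix of spectral norm at most one. A GOE matrix is $(\mb{G}+\mb{G}^T)/\sqrt2$, where $\mb{G}$ has i.i.d.\ standard normal entries. The entries of a $p\times p$ or $m\times m$ matrix are written $T_{ij,i'j'}$, with $i,i'$ in the first mode and $j,j'$ in the second. The partial traces over these modes are $\tr_1$ and $\tr_2$.

\section{Background and Problem Formulation}

We observe $N$ independent copies of
\begin{align}
\y=\D\x+\mb{n},\qquad \D=\A\otimes\B,
\end{align}
where $\mb{n}\sim\mc{N}(\mb{0},\sigma^2\I)$ is independent of $\x$. We assume $m_i\le p_i$ and put
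\begin{align*}
m=m_1m_2,\quad p=p_1p_2,\quad \rho=p/m,\quad d=m_1p_1+m_2p_2,\quad \mu=\min(m_1,m_2),\quad \nu=(\rho+\sigma^2)^2.
\end{align*}
Fix $\beta\ge1$. The class of dictionaries is $\mc{D}=\{\A\otimes\B:\A\in\mc{A}_1,\B\in\mc{A}_2\}$, where
\begin{align}
\mc{A}_i=\{\A\in\bbR^{m_i\times p_i}:\ \|\A\|_F^2=p_i,\ \|\A\|_2\le\alpha_i\},\qquad \alpha_i^2=\beta p_i/m_i.
\end{align}
Thus $\mc{A}_i$ contains every matrix with unit-norm columns whose upper frame bound is at most $\beta$ times that of a tight frame. Atoms may be coherent or even repeated.

\subsection{Minimax risk analysis}

The sign of $\D$ cannot be identified, so we use $\dist(\D,\D')=\min_\pm\|\D\pm\D'\|_F$. The minimax risk is
\begin{align}
\eps^*=\inf_{\wh\D}\ \sup_{\D\in\mc{D}}\ \sup_{P\in\mc{P}}\ \bbE\,\dist^2(\wh\D,\D),
\end{align}
where $\mc{P}$ is the class of coefficient distributions defined below.

We often parametrize $\D$ by $\theta=(\bar\A,\bar\B)=(\A/\sqrt{p_1},\B/\sqrt{p_2})$. Let $r(\theta,\theta')$ be $|\theta-\theta'|$ minimized over the signs of the two factors. With $a_1=|\ip{\bar\A}{\bar\A'}|$ and $a_2=|\ip{\bar\B}{\bar\B'}|$, we have $r^2=2(1-a_1)+2(1-a_2)$ and $\dist^2=2p(1-a_1a_2)$. Hence
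\begin{align}\label{eq:r}
r^2(\theta,\theta')/2\le \dist^2(\D,\D')/p\le r^2(\theta,\theta').
\end{align}

\subsection{Coefficient distribution}

Fix $\kappa\ge8\beta^2$ and $0<\tau\le1/4$. The class $\mc{P}$ consists of all distributions with mean zero and covariance $\Sig_x$ such that $\Var(\x^T\bH\x)\le\kappa\|\bH\|_F^2$ for every $\bH$. The covariance is
\begin{align}\label{eq:sig}
\Sig_x=\Sig_0+\frac{\tau}{\sqrt p}\W,\qquad \I\preceq\Sig_0\preceq\beta\I,
\end{align}
where $\W$ is a $p\times p$ GOE matrix. It is drawn once and then held fixed, so the worst-case $\D$ and $P$ may depend on it. The estimator knows $\Sig_0$, $\Sig_x$, $\sigma$ and the fixed constants. Positive constants $c,C$ depend only on $\beta,\kappa,\tau$ and may change from line to line.

With probability at least $1-2\ee^{-p/4}$ we have $\|\W\|_2\le3\sqrt p$, and we include this in every good event. Then $\I/4\preceq\Sig_x\preceq2\beta\I$, so $\mc{N}(\mb{0},\Sig_x)\in\mc{P}$. Moreover $\mathrm{SNR}=\bbE|\D\x|^2/\bbE|\mb{n}|^2\asymp\rho/\sigma^2$, so $\nu\asymp\rho^2(1+1/\mathrm{SNR})^2$.

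Let $\Gam_\D=\D\Sig_x\D^T$. Given a batch of $N_0$ samples, let $\wh\Gam$ be the average of $\y\y^T-\sigma^2\I$ over the batch. For symmetric $\bH$, the three terms in $\y^T\bH\y=\x^T\D^T\bH\D\x+2\x^T\D^T\bH\mb{n}+\mb{n}^T\bH\mb{n}$ are uncorrelated. Since $\|\D\|_2^2\le\beta^2\rho$, we get
\begin{align}\label{eq:var}
\bbE\wh\Gam=\Gam_\D,\qquad \Var\ip{\bH}{\wh\Gam}\le C\nu\|\bH\|_F^2/N_0\quad\text{for all }\bH.
\end{align}

Neither the Kronecker structure nor the perturbation can be dropped. Unstructured unit-norm dictionaries form a manifold of dimension $p(m-1)$, which exceeds $m(m+1)/2$ for $m\ge4$. So $\D\mapsto\Gam_\D$ is injective on no open set, and with Gaussian coefficients the risk does not tend to zero. If $\Sig_x=\I$, the same failure occurs in $\mc{D}$, because $\A$ may be multiplied on the right by a rotation.

Finally, let $\F_1$ be the operator that exchanges $i$ and $i'$ in $T_{ij,i'j'}$, and let $\F_2$ exchange $j$ and $j'$. Put $\T^\pm=\frac12(\I\pm\F_2)\T$. Then $(\D\T\D^T)^\pm=\D\T^\pm\D^T$ for every KS matrix $\D$. The covariance operator of $\W$ is $\I+\F_1\F_2$. Therefore
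\begin{align}\label{eq:cov}
\W^+\text{ and }\W^-\text{ are independent, with covariance operators }\tfrac12(\I\pm\F_1)(\I\pm\F_2).
\end{align}

\section{Minimax Risk for General Coefficients}

We begin with the statistical question, leaving computation aside.

\begin{theorem}\label{thm:rate}
Suppose $d\log p\le c\mu^3$. For any $\Sig_0$ as in \eqref{eq:sig}, the following hold with probability at least $1-C\ee^{-c\mu^2}$ over $\W$.
\begin{enumerate}
\item[(i)] For all $\D,\D'\in\mc{D}$, we have $\|\Gam_\D-\Gam_{\D'}\|_F\ge\frac\tau2\dist(\D,\D')$.
\item[(ii)] If $N\ge Cd\log(2\rho)$, then $\eps^*\le C\nu d\log(2\rho)/N$.
\item[(iii)] For all $N$, we have $\eps^*\ge c\min\{p,\nu d/(\rho N)\}$. If $\Sig_0=\I$, then $\eps^*\ge c\min\{p,\nu d/N\}$. Both bounds hold already for Gaussian coefficients and unit-norm tight frames.
\end{enumerate}
\end{theorem}

If $m_1=m_2$, the hypothesis allows $p_i$ up to a constant times $m_i^2/\log m_i$.

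\textit{Outline of Proof:} The difference $\Gam_\D-\Gam_{\D'}$ is a Gaussian matrix spread over at least order $\mu^3$ directions, while the pair $(\D,\D')$ has only $O(d)$ parameters. Its norm therefore concentrates uniformly, which gives (i). A median-of-means estimator gives (ii), and Fano's inequality gives (iii).

For $\X_1,\X_2\in\bbR^{m_1\times p_1}$ and $\X_3,\X_4\in\bbR^{m_2\times p_2}$, let $[\X_1,\X_2,\X_3,\X_4]$ be the linear map $\T\mapsto(\X_1\otimes\X_3)\T(\X_2\otimes\X_4)^T$. Up to the order of indices, it is the Kronecker product of the four factors. Put $\cM_\theta=[\bar\A,\bar\A,\bar\B,\bar\B]$, so that $\D\T\D^T=p\cM_\theta\T$. Call an $m_i\times p_i$ matrix \emph{flat} if its spectral norm is at most $2\sqrt{\beta/m_i}$; its Frobenius norm is then at most $2\sqrt\beta$. Let $\mc{F}(r)$ be the set of sums of at most $16$ such maps, each with three flat factors and a remaining factor of Frobenius norm at most $r$. Put $\eta=(d\log p/\mu^3)^{1/2}$, and note that $\eta\ge\mu^{-1/2}$.

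\begin{lemma}\label{lem:iso}
With probability at least $1-C\ee^{-c\mu^2}$, for all $r>0$ and $\cL\in\mc{F}(r)$,
\begin{align}\label{eq:iso}
\Big|\|\cL\W^\pm\|_F-\frac{\|\cL\|_F}{\sqrt2}\Big|\le C\eta r,\qquad
\frac{\sqrt p}{\tau}\|\cL\Sig_x\|_F\ge\frac{\|\cL\|_F}{\sqrt2}-C\eta r.
\end{align}
\end{lemma}

\begin{proof}
By homogeneity take $r=1$, so that $\|\cL\|_2\le C\mu^{-3/2}$. By \eqref{eq:cov},
\begin{align*}
\bbE\|\cL\W^\pm\|_F^2=\tfrac12\tr\big(\cL^T\cL(\I\pm\F_1)(\I\pm\F_2)\big)=\tfrac12\|\cL\|_F^2+O(1/\mu).
\end{align*}
Indeed, each term involving $\F_1$ is a bounded multiple of a trace $\tr(\X_1^T\X_1'\X_2^T\X_2')$ in which at least two factors are flat. We bound these two in spectral norm and the others in Frobenius norm. The terms with $\F_2$ are treated alike. By independence, $(p/\tau^2)\bbE\|\cL\Sig_x\|_F^2\ge\bbE\|\cL\W^-\|_F^2$.

By Gaussian concentration, each of the three random norms in \eqref{eq:iso} is within $C\sqrt u\,\mu^{-3/2}$ of its root mean square with probability at least $1-2\ee^{-u}$, for $u\ge1$. The set $\mc{F}(1)$ is parametrized by at most $64$ matrices of bounded Frobenius norm. A $p^{-3}$-net of the parameters has at most $\ee^{Cd\log p}$ points, so we may take a union bound with $u$ of order $d\log p$. Since $\|\W\|_F\le3p$ and $\sqrt p\|\Sig_x\|_F\le Cp$, passing to the net costs at most $Cp^{-2}\le C\eta$.
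\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) Let $\cL=\cM_\theta-\cM_{\theta'}$ and $r=r(\theta,\theta')$. Telescoping writes $\cL$ as a sum of four terms and shows that $\cL\in\mc{F}(r)$. Also $\|\cL\|_F^2=2(1-a_1^2a_2^2)$ lies between $\dist^2/p$ and $2\dist^2/p$. Since $\Gam_\D-\Gam_{\D'}=p\cL\Sig_x$ and $\eta$ is small, \eqref{eq:r} and \eqref{eq:iso} give (i). They also give
\begin{align}\label{eq:upper}
\|\cL\W^+\|_F+\|\cL\W^-\|_F\le3\dist(\D,\D')/\sqrt p.
\end{align}

(ii) The matrix $(\Gam_\D-\Gam_{\D'})/(r\sqrt p)$ has norm at least $\tau/3$ by (i). It is a sum of four terms $\sqrt p\,[\X_1,\X_2,\X_3,\X_4]\Sig_x$, each with three flat factors and one factor in the Frobenius unit ball. We have
\begin{align*}
\|[\X_1,\X_2,\X_3,\X_4]\Sig_x\|_F\le2\beta\|\X_1\|_F\|\X_3\|_F\|\X_2\|_2\|\X_4\|_2,
\end{align*}
and the same with $(1,3)$ and $(2,4)$ exchanged. So each term is a multilinear map bounded by $C\sqrt\rho$ on the four balls in which its factors lie. Take nets of relative mesh $c/\sqrt\rho$ in these balls. This shows that the directions of the nonzero differences $\Gam_\D-\Gam_{\D'}$ have a $\frac12$-net $\mc{H}$ of unit matrices with $\log|\mc{H}|\le Cd\log(2\rho)$.

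We now apply the usual median-of-means construction~\cite{lm}. Split the samples into $J=\lceil\log|\mc{H}|\rceil+3$ batches of size $\lfloor N/J\rfloor$. Let $f_\bH$ be the median over batches of $\ip{\bH}{\wh\Gam}$, and put $\Delta(\D')=\max_{\bH\in\mc{H}}|f_\bH-\ip{\bH}{\Gam_{\D'}}|$. By \eqref{eq:var} and Chebyshev's inequality, a batch errs by more than $u\sqrt{C\nu J/N}$ with probability at most $u^{-2}$. Hence
\begin{align*}
\bbP\big(\Delta(\D)>u\sqrt{C\nu J/N}\big)\le|\mc{H}|2^Ju^{-J}\le(2\ee/u)^J,
\end{align*}
and $\bbE\Delta(\D)^2\le C\nu J/N$. If $\wh\D$ minimizes $\Delta$ over $\mc{D}$, then $\|\Gam_{\wh\D}-\Gam_\D\|_F\le4\Delta(\D)$. Now apply (i).

(iii) Assume without loss of generality that $m_1p_1\ge d/2$. Unit-norm tight frames exist whenever the number of columns is at least the number of rows~\cite{gkk}; let $\B$ be one. Split $[p_1]$ into $\ell=\lfloor p_1/m_1\rfloor$ blocks of sizes between $m_1$ and $2m_1$, and choose a unit-norm tight frame $\A_j$ for each block. For $0<t\le1/2$, consider
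\begin{align*}
\A=\big(\ee^{t\bH_1}\A_1\ \cdots\ \ee^{t\bH_\ell}\A_\ell\big),
\end{align*}
where each $\bH_j$ is a skew-symmetric contraction with entries $\pm c/\sqrt{m_1}$ above the diagonal. Every such $\A$ is a unit-norm tight frame.

For small $c$, at least half of the sign patterns for $\bH_j$ give a contraction~\cite[Section~4.4]{vershynin}. A Hamming ball of relative radius $1/4$ contains at most a fraction $\exp(-\ell\binom{m_1}{2}/8)$ of all sign patterns for $(\bH_1,\dots,\bH_\ell)$. The hypothesis forces $m_1$ to be large. A greedy choice therefore gives $\ee^{cd}$ admissible tuples, any two of which satisfy $\sum_j\|\bH_j-\bH_j'\|_F^2\asymp p_1$. The power series gives
\begin{align*}
\|\ee^{t\bH}-\ee^{t\bH'}-t(\bH-\bH')\|_F\le t(\ee^t-1)\|\bH-\bH'\|_F.
\end{align*}
Also $\ip{\A}{\A'}\ge0$, because $\|\ee^{t\bH}-\I\|_2\le t$. Thus $\dist^2(\D,\D')=\|\D-\D'\|_F^2\asymp pt^2$ for any two of the resulting dictionaries.

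With Gaussian coefficients, $\y$ is Gaussian with covariance at least $(\sqrt\nu/4)\I$. The Kullback--Leibler divergence between two hypotheses is therefore at most $8N\|\Gam_\D-\Gam_{\D'}\|_F^2/\nu$. In general, $\|\Gam_\D-\Gam_{\D'}\|_F\le C\sqrt\rho\dist(\D,\D')$. If $\Sig_0=\I$, then $\D\D^T=\D'\D'^T$, and \eqref{eq:upper} improves this to $3\tau\dist(\D,\D')$. Take $pt^2=c\min\{p,\nu d/(\rho N)\}$ in the first case and $pt^2=c\min\{p,\nu d/N\}$ in the second. Fano's inequality~\cite{tsybakov} completes the proof.
\end{proof}

\section{Polynomial-Time Achievability for General Coefficients}

The estimator above searches over all of $\mc{D}$. We now reach the same risk efficiently. Fix any $b\ge1$ and assume that
\begin{align}\label{eq:prop}
n/b\le m_i\le p_i\le n\quad(i=1,2),\qquad \Sig_0=\Sig_1\otimes\Sig_2,
\end{align}
where $\Sig_i$ is $p_i\times p_i$. We may rescale so that $\I\preceq\Sig_i\preceq\beta\I$. In this section constants may also depend on $b$, except that $C_0$ is always absolute. Running time counts real arithmetic operations, with singular value decompositions treated as exact.

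\begin{theorem}\label{thm:alg}
Assume \eqref{eq:prop} and $n\ge C$. There is an estimator with running time $N\cdot n^{O(\beta^4\rho+\log b)}$ such that, with probability at least $1-C\ee^{-cn^2}$ over $\W$, for all $N\ge C\nu d$,
\begin{align}\label{eq:main}
\sup_{\D\in\mc{D}}\ \sup_{P\in\mc{P}}\ \bbE\,\dist^2(\wh\D,\D)\le\frac{C\nu d}{N}+2p\,\ee^{-cN/(\nu d)}.
\end{align}
In particular, it is minimax optimal up to a constant factor, at every SNR, once $N\ge C\nu d\log p$.
\end{theorem}

\textit{Outline of Proof:} Removing the separable part of $\Gam_\D$ leaves $\D\W\D^T$. We construct $L$ matrix-valued polynomials $\M_\pi$ of degree $k$ such that $\M_\pi(\D\W\D^T)$ has correlation at least $(C\rho)^{-k/2}$ with $\A\M_\pi(\W)\A^T$. The polynomials are nearly uncorrelated and $L$ grows like $k^k$, so averaging them overcomes the weak correlation once $k\ge C\rho$. The average is a bilinear form close to $\ip{\A}{\Z_1}\ip{\A}{\Z_2}$. Approximately maximizing it gives a rough estimate, which Gauss--Newton steps then refine.

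\subsection{Tensor networks}

Let $k\ge4$ be even. Give each vertex $v\in[k]$ the sign $s(v)=+$ if $v$ is odd and $s(v)=-$ if $v$ is even. Join $v$ to $v+1$ by a \emph{red} edge for $v<k$. Let $\Pi$ be the set of undirected Hamiltonian cycles on $[k]$ that alternate in sign, so that
\begin{align}\label{eq:L}
L=|\Pi|=((k/2)!)^2/k\ge(k/(2\ee))^k/k.
\end{align}
Fix an orientation of each $\pi\in\Pi$, and join $v$ to its successor $\pi(v)$ by a \emph{blue} edge. Place a matrix $\T_v$ at each vertex, and place matrices $\K=(\K_e)_e$ on the $2k-1$ edges. We index an edge by its color and its initial vertex, so the same tuple $\K$ serves for every $\pi$. Define the matrix $\M_\pi(\T_1,\dots,\T_k;\K)$ by its $(i_1,i_k')$ entry
\begin{align}
n^{1/2-k}\sum\ \prod_{v=1}^k\big(\T_v^{s(v)}\big)_{i_vj_v,\,i_v'j_v'}\ \prod_{v=1}^{k-1}(\K_{\mathrm{red},v})_{i_v'i_{v+1}}\ \prod_{v=1}^k(\K_{\mathrm{blue},v})_{j_v'j_{\pi(v)}},
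\end{align}
where the sum runs over all other indices. We call $i_v,i_v'$ the red legs of $v$ and $j_v,j_v'$ its blue legs. We write a single $\T$ if all $\T_v$ are equal, and we omit $\K$ if it is the tuple $\I$ of identity matrices. Substitution gives
\begin{align}\label{eq:equi}
\M_\pi(\D\W\D^T)=\A\,\M_\pi(\W;\K)\,\A^T,\qquad \K_{\mathrm{red},v}=\A^T\A,\quad \K_{\mathrm{blue},v}=\B^T\B.
\end{align}

Expectations of networks are computed by Wick's formula, as sums over pairings of the Gaussian vertices. By \eqref{eq:cov}, paired vertices must have the same sign. Their red legs and their blue legs are then identified in one of four ways, with weight $\pm\frac12$; the weight is $\frac12$ if the legs are matched in order. Call a pairing with such identifications a \emph{gluing}. A gluing joins the edges into loops and paths. A loop contributes the trace of the product of its edge matrices, some of them transposed. For contractions this is at most $n$ in absolute value. The purpose of the alternating signs is that \emph{an edge between opposite signs cannot form a loop by itself}.

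We use three further tools. Below, $\g$ is a standard Gaussian vector, $q\ge2$, and $C_k$ and $O_k(\cdot)$ may depend on $k$. First, for locally Lipschitz $f$, the Maurey--Pisier inequality (see~\cite[Section~3]{aw}) gives
\begin{align}\label{eq:mp}
\|f(\g)-\bbE f(\g)\|_{L^q}\le C_0\sqrt q\,\big\||\nabla f(\g)|\big\|_{L^q}.
\end{align}
Second, for a polynomial $f$, \cite[Theorem~1.3]{aw} gives the two-sided estimate
\begin{align}\label{eq:aw}
\|f(\g)-\bbE f(\g)\|_{L^q}\asymp\sum_{\ell\ge1}\sum_{\mc{J}}q^{|\mc{J}|/2}\|\bbE\nabla^\ell f(\g)\|_{\mc{J}},
\end{align}
with constants depending only on the degree. Here $\mc{J}$ runs over the partitions of $[\ell]$. The norm $\|\cdot\|_{\mc{J}}$ is the largest inner product with a product of tensors of Frobenius norm one, one for each block of $\mc{J}$.

Third, let $F$ be a random multilinear form on $u$ normed spaces of dimension at most $n^2$. Each unit ball has a $\frac12$-net of size at most $5^{n^2}$. Hence, with suprema over the unit balls,
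\begin{align}\label{eq:net}
\big\|\sup|F|\big\|_{L^q}\le5\cdot2^u\sup\|F\|_{L^q}\qquad\text{for }q\ge un^2.
\end{align}

\begin{lemma}\label{lem:two}
Let $\K,\K'$ be tuples of contractions, and put $\gamma(\K,\K')=2^{-k}\prod_e(\ip{\K_e}{\K_e'}/n)$. For contractions $\U,\V$ and matrices $\Z_\pi$ with $\sum_\pi\|\Z_\pi\|_F^2=1$,
\begin{align}
\bbE\ip{\M_\pi(\W;\K)}{\U\M_\pi(\W;\K')\V^T}&=\gamma(\K,\K')\tr\U\tr\V+O_k(n),\label{eq:mean}\\
\Var\sum_\pi\ip{\Z_\pi}{\M_\pi(\W;\K)}&\le2k\,\gamma(\K,\K)+O_k(n^{-1/2}).\label{eq:orth}
\end{align}
\end{lemma}

\begin{proof}
Both quantities involve two copies of a network, with $4k-2$ edges between opposite signs and a prefactor $n^{1-2k}$. Mark the vertices of the second copy by primes.

In \eqref{eq:mean} there are two more edges, $\{1,1'\}$ carrying $\U$ and $\{k,k'\}$ carrying $\V$. Only these can be loops by themselves, so a gluing has at most $2k+1$ loops. A gluing with fewer loops contributes at most $n$. With $2k+1$ loops, $\U$ and $\V$ form their own loops and all other loops have length two. Then $1$ is paired with $1'$, and following the red path shows that each $v$ is paired with $v'$. The two blue neighbors of a vertex are distinct, so the blue legs are also matched in order. This single gluing gives the main term.

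For \eqref{eq:orth}, close each red path by an edge $\{k,1\}$ carrying $\Z_\pi$ or $\Z_{\pi'}$. This edge also joins opposite signs, so every loop has length at least two. Only gluings that link the two copies contribute to the variance. A loop containing zero, one or two of the closing edges is bounded by $n$, $\sqrt n$ or $1$, respectively. So each of the $4k-2$ other edges costs at most $\sqrt n$, and a loop of length at least three saves a factor $\sqrt n$. Gluings with such a loop contribute $O_k(n^{-1/2})$.

If all loops have length two, the gluing maps edges to edges. It is then a color-preserving isomorphism between the two closed graphs, and by Cauchy--Schwarz it contributes at most $\gamma(\K,\K)\|\Z_\pi\|_F\|\Z_{\pi'}\|_F$. The isomorphism is determined by one of the $2k$ symmetries of the red cycle, and given this symmetry each of $\pi,\pi'$ determines the other. Summing proves \eqref{eq:orth}.
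\end{proof}

Uniformity over $\mc{D}$ requires moments of order $n^2$ and slightly beyond.

\begin{lemma}\label{lem:high}
Let each $\T_v$ be either a deterministic matrix with $\|\T_v\|_F\le n$ or a GOE matrix, of size $p\times p$ or $m\times m$. Assume that distinct GOE matrices are mutually independent; one matrix may occupy several vertices. Let the $\K_e$ be contractions of compatible sizes, and let $\|\Z\|_F\le1$. For $q\ge n^2$,
\begin{align}
\big\|\ip{\Z}{\M_\pi(\T_1,\dots,\T_k;\K)}\big\|_{L^q}\le C_k\big(\chi\sqrt q+\sqrt n\,(q/n^2)^{k/2}\big),
\end{align}
where $\chi=0$ if some vertex is deterministic and $\chi=1$ otherwise.
\end{lemma}

\begin{proof}
We bound each norm in \eqref{eq:aw} with $|\mc{J}|=t$, treating the mean as the case $t=0$. Each Gaussian vertex is the image of $\g$ under a linear map of norm at most $\sqrt2$. By the product rule and Wick's formula, the quantity to be bounded is a sum of $O_k(1)$ terms of the following kind. Some Gaussian vertices are divided into $t$ \emph{groups}, each filled jointly by one deterministic tensor of Frobenius norm at most $2^{k/2}$. The remaining Gaussian vertices are glued. Regard $\Z$ as a vertex $0$ that closes the red path into a cycle, so that there are $2k+1$ edges. Let vertex $0$ and each of the $j$ deterministic vertices be a group of its own.

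The gluing leaves loops, and paths that end at legs of groups. A loop has at least two edges and costs at most $n$. A path with both ends in one group can be absorbed into that group's tensor, which multiplies its Frobenius norm by at most $\sqrt n$. Paths between different groups cost nothing. To see this, merge the groups one at a time: by Cauchy--Schwarz, summing two tensors along any set of shared indices gives a tensor whose norm is at most the product of their norms.

So every edge costs at most $\sqrt n$. A path saves a factor $\sqrt n$ from this count unless it is a single edge inside one group. In particular, any leg of a group whose edge leaves that group is the end of a saving path. Vertex $0$ has two such legs. Every other group has at least two such red legs. It also has at least two such blue legs, unless it is all of $[k]$. Apart from that exception there are at least $1+2(t+j)$ saving paths, and the term is at most
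\begin{align*}
C_k\,n^{1/2-k}\cdot n^j\cdot n^{(2k+1)/2}\cdot n^{-1/2-t-j}=C_k\,n^{1/2-t}.
\end{align*}
In the exceptional case $t=1$, $j=0$ and there are two saving paths, so the term is at most $C_k$. Multiply by $q^{t/2}$ and sum over $t\le k$.
\end{proof}

The constant $C_k$ is too crude to be compared with $\sqrt L$. The next lemma replaces it by an exponential in $k$. Put $\gamma_m=2^{-k}(m_1/n)^{k-1}(m_2/n)^k$, and define $\gamma_p$ likewise from $p_1,p_2$. Then $(2b^2)^{-k}\le\gamma_m\le\gamma_p\le\rho^k\gamma_m$. For $\Z_1,\Z_2\in\bbR^{m_1\times p_1}$, let
\begin{align}\label{eq:Phi}
\Phi_\D(\Z_1,\Z_2)=\frac{1}{L\gamma_p}\sum_{\pi\in\Pi}\ip{\M_\pi(\D\W\D^T)}{\Z_1\M_\pi(\W)\Z_2^T}.
\end{align}

\begin{lemma}\label{lem:unif}
For $n\ge C_k$, with probability at least $1-\ee^{-n^2}$, for all $\D=\A\otimes\B\in\mc{D}$ and all contractions $\Z_1,\Z_2$,
\begin{align}\label{eq:unif}
|\Phi_\D(\Z_1,\Z_2)-\ip{\A}{\Z_1}\ip{\A}{\Z_2}|\le C_0\,b\,k^3(16\beta^2)^k\sqrt{\rho^k/L}\;n^2.
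\end{align}
\end{lemma}

\begin{proof}
Let $q=4kn^2$. Fix $\K_e=\X_e^T\Y_e$, where $\X_e,\Y_e$ are contractions of size $m_1\times p_1$ on red edges and $m_2\times p_2$ on blue edges. Then $\gamma(\K,\K)\le\gamma_m$. View $\M_\K=(\M_\pi(\W;\K))_\pi$ as a function of the Gaussian vector $\g$ that defines $\W$, and let $\mb{J}_\K$ be its Jacobian. We claim that
\begin{align}\label{eq:jac}
\big\|\,\|\mb{J}_\K\|_2\big\|_{L^{2q}}\le20k\sqrt{\gamma_m},\qquad
\big\|\,|\M_\K|\,\big\|_{L^{2q}}\le C_0k^{3/2}\sqrt{L\gamma_m}\,n.
\end{align}

Fix a unit tuple $(\Z_\pi)$. Put $f=\sum_\pi\ip{\Z_\pi}{\M_\pi(\W;\K)}$ and $Y=|\nabla f|^2$. Since $f$ has degree $k$, its Hermite expansion and \eqref{eq:orth} give $\bbE Y\le k\Var f\le3k^2\gamma_m$ for $n\ge C_k$.

Let $\g'$ be an independent copy of $\g$, and put $q_*=n^{2+1/k}$. The variable $\ip{\nabla f}{\g'}$ is a sum of $kL$ networks covered by Lemma~\ref{lem:high}, so its $L^{2q_*}$ norm is at most $C_k\sqrt{q_*}$. Given $\g$, it is a centered normal variable of variance $Y$. Hence $\|Y\|_{L^{q_*}}\le C_k$. Now apply both directions of \eqref{eq:aw} to the polynomial $Y$. Every term there contains the moment order to a power of at least $1/2$, and $Lq\le q_*$ for large $n$. Therefore
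\begin{align*}
\|Y-\bbE Y\|_{L^{Lq}}\le C_k(Lq/q_*)^{1/2}\|Y-\bbE Y\|_{L^{q_*}}\le C_kn^{-1/(2k)}.
\end{align*}
So $\|Y\|_{L^{Lq}}\le4k^2\gamma_m$ for $n\ge C_k$. A $\frac12$-net of at most $5^{Ln^2}$ unit tuples gives the first bound in \eqref{eq:jac}. The second follows from the first, from \eqref{eq:mp}, and from $\bbE|\M_\K|^2\le2L\gamma_mn^2$, which holds by \eqref{eq:mean}. The same argument proves \eqref{eq:jac} for the tuple $\I$, with $\gamma_p$ in place of $\gamma_m$.

For contractions $\U,\V$, let
\begin{align*}
F=\frac1L\sum_\pi\ip{\M_\pi(\W;\K)}{\U\M_\pi(\W)\V^T}-\gamma(\K,\I)\tr\U\tr\V.
\end{align*}
Then $|\bbE F|\le C_kn$ by \eqref{eq:mean}, and $L|\nabla F|\le\|\mb{J}_\K\|_2|\M_\I|+\|\mb{J}_\I\|_2|\M_\K|$. By \eqref{eq:mp}, \eqref{eq:jac} and H\"older's inequality,
\begin{align*}
\|F\|_{L^q}\le C_0k^3\sqrt{\gamma_m\gamma_p/L}\;n^2.
\end{align*}
The form $F$ is multilinear in the $4k$ matrices $\X_e,\Y_e,\U,\V$. By \eqref{eq:net} and Markov's inequality, $\sup|F|$ is at most $5\ee\cdot16^k$ times this bound, with probability at least $1-\ee^{-q}$.

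Finally, take $\X_e=\Y_e=\A/\alpha_1$ on red edges and $\X_e=\Y_e=\B/\alpha_2$ on blue edges. Take $\U=\A^T\Z_1/\alpha_1$ and $\V=\A^T\Z_2/\alpha_1$. Then $\gamma(\K,\I)=\beta^{1-2k}\gamma_m$. By \eqref{eq:equi}, the left side of \eqref{eq:unif} equals $\alpha_1^2\beta^{2k-1}|F|/\gamma_m$. Use $\alpha_1^2\le\beta b$ and $\gamma_p\le\rho^k\gamma_m$ to conclude.
\end{proof}

The last lemma accounts for the fact that $\D\W\D^T$ must be estimated.

\begin{lemma}\label{lem:pert}
With probability at least $1-C_k\ee^{-n^2}$, the matrix $\W$ has the following properties.
\begin{enumerate}
\item[(a)] $\|\M_\pi(\W)\|_F\le C_kn$ for all $\pi$, and $|\ip{\W}{\mb{E}\otimes\mb{E}'}|\le Cn\|\mb{E}\|_F\|\mb{E}'\|_F$ for all $\mb{E},\mb{E}'$.
\item[(b)] Let $\D\in\mc{D}$, $\lambda\ge1$ and $\delta\le1$. Let $\mb{S}$ be a sum of two Kronecker products, each of Frobenius norm at most $\lambda n$. Let $\mb{\Xi}_1,\dots,\mb{\Xi}_k$ be independent, centered, symmetric random matrices with $\Var\ip{\bH}{\mb{\Xi}_v}\le\delta^2\|\bH\|_F^2$ for all $\bH$. Then $\T_v=\D\W\D^T+\mb{S}+\mb{\Xi}_v$ satisfy, for all $\pi$,
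\begin{align*}
\bbE_{\mb{\Xi}}\|\M_\pi(\T_1,\dots,\T_k)-\M_\pi(\D\W\D^T)\|_F\le C_k\lambda^k(\sqrt n+\delta n).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=4kn^2$. The first part of (a) follows from Lemma~\ref{lem:high}, \eqref{eq:net} and Markov's inequality. The second follows from \eqref{eq:net} at moment order $2n^2$, since the form is Gaussian.

For (b), expand the difference multilinearly into fewer than $4^k$ terms. Consider a term with $\mb{\Xi}_v$ at the vertices $v\in J$. Its squared norm is a nonnegative quadratic form in each $\mb{\Xi}_v$. So its mean square does not decrease when the $\mb{\Xi}_v$ are replaced, one at a time, by $\delta$ times independent GOE matrices. After this replacement, move all copies of $\A$ and $\B$ onto the edges and the output indices. The norm of the term is then at most
\begin{align*}
C_k\lambda^k\delta^{|J|}\sup|\ip{\Z}{\M_\pi(\,\cdots;\K)}|.
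\end{align*}
The supremum is over $\|\Z\|_F\le1$, contractions $\K_e$, and matrices $\mb{E}_v\otimes\mb{E}_v'$ with $\|\mb{E}_v\|_F,\|\mb{E}_v'\|_F\le\sqrt n$ at the vertices that came from $\mb{S}$. It does not depend on $\D$, $\mb{S}$ or the laws of the $\mb{\Xi}_v$, and it involves at most $4k$ multilinear arguments.

By Lemma~\ref{lem:high} and \eqref{eq:net}, the supremum has $L^q$ norm at most $C_kn$. If $J$ is empty, then some vertex came from $\mb{S}$, and the bound improves to $C_k\sqrt n$. By Jensen's inequality, the same bounds hold for the $L^q$ norm of its conditional root mean square given $\W$. Apply Markov's inequality to each of the $O_k(1)$ suprema.
\end{proof}

\subsection{The estimator}

We need two optimization routines. By \cite[Theorem~1 and Remark~2]{nrv}, given a bilinear form on pairs of real $n\times n$ matrices, one can find in polynomial time two orthogonal matrices whose value is at least a third of the maximum over orthogonal pairs. Contractions are convex combinations of orthogonal matrices, and blocks of orthogonal matrices are contractions. So, after padding with zeros, the same holds for pairs of rectangular contractions.

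One can also maximize $\ip{\bH}{\cdot}$ over $\mc{A}_i$, which is the same as finding a point of $\mc{A}_i$ nearest to $\bH$. By von Neumann's trace inequality, it suffices to keep the singular vectors of $\bH$ and replace each singular value $h_j$ by $\min(\alpha_i,uh_j)$, with $u$ chosen to give the required Frobenius norm. If no $u$ is large enough, the remaining mass goes to the zero singular values.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $r_0=10^{-3}$, and define $\eps$ by $32\eps\sqrt\beta=(r_0/3)^2$. Every $\A\in\mc{A}_1$ satisfies
\begin{align*}
n/(b\sqrt\beta)\le p_1/\alpha_1\le\|\A\|_*\le\sqrt{m_1p_1}.
\end{align*}
By \eqref{eq:L}, there is an even $k=O(\beta^4\rho+\log b)$ for which the right side of \eqref{eq:unif} is at most $\eps\|\A\|_*^2/2$ for all such $\A$. As $\rho\le b^2$, this $k$ is bounded by a constant. Fix a $\W$ that satisfies Lemmas~\ref{lem:iso}, \ref{lem:unif} and~\ref{lem:pert}, both as stated and with the two modes exchanged. All probabilities below refer to the samples. Note that $\eta\to0$ as $n\to\infty$.

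\emph{Step 1: removing the separable part.} Let $\wh\Gam_0,\dots,\wh\Gam_k$ come from disjoint batches of size $N_0\ge\nu n^2$. Put $\mb{P}=\A\Sig_1\A^T$ and $\mb{R}=\B\Sig_2\B^T$. These matrices have traces of order $n$ and Frobenius norms $O(\sqrt n)$. Write
\begin{align*}
\wh\Gam_0=\mb{P}\otimes\mb{R}+\Del,\qquad \Del=\frac{\tau}{\sqrt p}\D\W\D^T+(\wh\Gam_0-\Gam_\D).
\end{align*}
Since $\ip{\bH}{\tr_2(\D\W\D^T)}=\ip{\W}{\A^T\bH\A\otimes\B^T\B}$, Lemma~\ref{lem:pert}(a) gives $\|\tr_2(\D\W\D^T)\|_F\le Cn^{3/2}$. By \eqref{eq:var}, $\bbE\|\tr_2(\wh\Gam_0-\Gam_\D)\|_F^2\le C\nu n^3/N_0\le Cn$. The same bounds hold for $\tr_1$. So with probability at least $0.99$, both partial traces of $\Del$ have norm at most $C\sqrt n$, and hence $|\tr\Del|\le Cn$. On this event,
\begin{align*}
\frac{\tr_2\wh\Gam_0\otimes\tr_1\wh\Gam_0}{\tr\wh\Gam_0}=\wh{\mb{P}}\otimes\wh{\mb{R}}\qquad\text{with}\qquad\|\wh{\mb{P}}-\mb{P}\|_F+\|\wh{\mb{R}}-\mb{R}\|_F\le Cn^{-1/2}.
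\end{align*}
Compute $\T_v=(\sqrt p/\tau)(\wh\Gam_v-\wh{\mb{P}}\otimes\wh{\mb{R}})$ for $v\in[k]$. Given $\wh\Gam_0$, these matrices have the form in Lemma~\ref{lem:pert}(b), with
\begin{align*}
\mb{S}=\frac{\sqrt p}{\tau}\big((\mb{P}-\wh{\mb{P}})\otimes\mb{R}+\wh{\mb{P}}\otimes(\mb{R}-\wh{\mb{R}})\big),\qquad\lambda\le C,\qquad\delta^2=C\nu p/N_0.
\end{align*}

\emph{Step 2: a rough estimate.} Define $\wh\Phi$ by \eqref{eq:Phi}, with $\M_\pi(\T_1,\dots,\T_k)$ in place of $\M_\pi(\D\W\D^T)$. It can be computed in time $n^{O(k)}$. By Lemma~\ref{lem:pert} and Markov's inequality, with conditional probability at least $0.99$ we have $|\wh\Phi-\Phi_\D|\le C(n^{-1/2}+\delta)n^2$ on all pairs of contractions. Take $N_0$ to be a sufficiently large constant times $\nu n^2$. For large $n$ we obtain
\begin{align}\label{eq:close}
|\wh\Phi(\Z_1,\Z_2)-\ip{\A}{\Z_1}\ip{\A}{\Z_2}|\le\eps\|\A\|_*^2\qquad\text{for all contractions }\Z_1,\Z_2.
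\end{align}
The maximum of $\ip{\A}{\Z}$ over contractions is $\|\A\|_*$. So the first routine returns contractions with $\wh\Phi(\Z_1,\Z_2)\ge(1-\eps)\|\A\|_*^2/3$, and \eqref{eq:close} gives $|\ip{\A}{\Z_2}|\ge\|\A\|_*/4$. Replacing $\A$ by $-\A$ if necessary, assume that this inner product is positive. Let $\wh\A$ maximize $\wh\Phi(\cdot,\Z_2)$ over $\mc{A}_1$. Comparing $\wh\A$ with $\A$ in \eqref{eq:close} gives $\ip{\A}{\Z_2}\ip{\A}{\A-\wh\A}\le2\alpha_1\eps\|\A\|_*^2$. Thus
\begin{align*}
\|\wh\A-\A\|_F^2=2\ip{\A}{\A-\wh\A}\le16\eps\alpha_1\|\A\|_*\le16\eps\sqrt\beta\,p_1.
\end{align*}
Exchanging the modes gives $\wh\B$. With probability at least $0.96$, the resulting $\wh\theta$ satisfies $r(\wh\theta,\theta)\le r_0/3$.

Repeat this procedure on as many disjoint parts of the first half of the samples as possible. There are at least $cN/(\nu d)$ runs. Let $\theta_1$ be an output that lies within $r$-distance $2r_0/3$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, $r(\theta_1,\theta)\le r_0$ except with probability $\ee^{-cN/(\nu d)}$. Since $\dist^2\le2p$, failure accounts for the second term of \eqref{eq:main}. We now condition on success and fix the signs of $\theta$ so that $|\theta_1-\theta|\le r_0$.

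\emph{Step 3: refinement.} Let $T$ be the largest integer with $2^{T+1}\le N/2$. For $t=1,\dots,T$, form $\wh\Gam$ from $2^t$ fresh samples. As $(\mb{P}\otimes\mb{R})^-=\mb{0}$, the matrix $\mb{\Psi}_t=\wh\Gam^-/(\tau\sqrt p)$ has mean $\cM_\theta\W^-$. Write $\theta_t=(\bar\A_t,\bar\B_t)$. Call $h=(\bH_1,\bH_2)$ \emph{tangent} if $\ip{\bH_1}{\bar\A_t}=\ip{\bH_2}{\bar\B_t}=0$, and let $\cL_h$ be the derivative of $\cM$ at $\theta_t$ in the direction $h$. Solve the linear least-squares problem
\begin{align*}
\wh h=\arg\min_{h\text{ tangent}}\|\mb{\Psi}_t-\cM_{\theta_t}\W^--\cL_h\W^-\|_F.
\end{align*}
Let $\theta'$ be a point of the parameter set nearest to $\theta_t+\wh h$. Set $\theta_{t+1}=\theta'$ if $|\theta'-\theta_1|\le2r_0$, and set $\theta_{t+1}=\theta_t$ otherwise. The output $\wh\D$ is the dictionary of $\theta_{T+1}$. By construction, $r_t=|\theta_t-\theta|\le3r_0$ for all $t\ge1$.

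For tangent $h$, the four terms of $\cL_h$ are orthogonal. So $\|\cL_h\|_F^2=2|h|^2$, and Lemma~\ref{lem:iso} gives $\|\cL_h\W^-\|_F\ge|h|/2$. Write $\theta-\theta_t=(\Del_1,\Del_2)$, and let $h^*$ be its tangent projection. All factors of $\theta$ and $\theta_t$ have unit norm, so $\ip{\Del_1}{\bar\A_t}=-\|\Del_1\|_F^2/2$, and likewise for $\Del_2$. Hence $|\theta-\theta_t-h^*|\le r_t^2/2$. Moreover, the remainder $\mc{R}=\cM_\theta-\cM_{\theta_t}-\cL_{h^*}$ is the sum of $-r_t^2\cM_{\theta_t}$ and eleven terms with at least two factors $\Del_i$. Each $\Del_i$ is flat, so $\mc{R}\in\mc{F}(r_t)$ and $\|\mc{R}\|_F\le12r_t^2$. Lemma~\ref{lem:iso} gives $\|\mc{R}\W^-\|_F\le9r_t^2+C\eta r_t$.

Let $\xi_t$ be the norm of the projection of $\mb{\Psi}_t-\cM_\theta\W^-$ onto $\{\cL_h\W^-:h\text{ tangent}\}$. This space has dimension at most $d$ and does not depend on the current batch. So $\bbE\xi_t^2\le C\nu d/(p2^t)$ by \eqref{eq:var}. We have $|\wh h-h^*|\le2(\|\mc{R}\W^-\|_F+\xi_t)$, and passing to a nearest point at most doubles the error. For large $n$ it follows that
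\begin{align*}
|\theta'-\theta|\le37r_t^2+C\eta r_t+4\xi_t\le r_t/6+4\xi_t.
\end{align*}
If $\theta'$ is rejected, then $|\theta'-\theta|>r_0$. This forces $4\xi_t>r_0/2$, so $r_{t+1}\le3r_0\le24\xi_t$. In both cases $r_{t+1}\le r_t/6+24\xi_t$. Therefore
\begin{align*}
\|r_{T+1}\|_{L^2}\le6^{-T}r_0+C\sum_{t=1}^T6^{t-T}\sqrt{\frac{\nu d}{p2^t}}\le C\sqrt{\frac{\nu d}{pN}},
\end{align*}
where we used $d\asymp p$ and $\nu\ge1$. Together with \eqref{eq:r}, this proves \eqref{eq:main}. Optimality follows from Theorem~\ref{thm:rate}(iii), because $\rho\le b^2$.
\end{proof}

\section{Low-Degree Lower Bound for Large Redundancy}

Theorem~\ref{thm:rate} allows $\rho$ to grow polynomially, while the running time in Theorem~\ref{thm:alg} is exponential in $\rho$. We give evidence that this cost is necessary, using the low-degree framework~\cite{kwb}.

Let $\Sig_0=\I$. Let $\U\in\bbR^{m_1\times p_1}$ and $\V\in\bbR^{m_2\times p_2}$ be independent uniformly random matrices with orthonormal rows, and put $\mb{Q}=\U\otimes\V$ and $\D=\sqrt\rho\,\mb{Q}\in\mc{D}$. Knowing $\Sig_x$ and $\Gam_\D$ is the same as knowing $\W$ and $\T=\mb{Q}\W\mb{Q}^T$. Let $\bbP$ be the law of $(\W,\T)$. Under $\bbQ$, let $\W$ and $\T$ be independent GOE matrices of the same sizes as before.

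In the range of Theorem~\ref{thm:rate}, a learner with error $o(p)$ distinguishes $\bbP$ from $\bbQ$. Run it on simulated Gaussian samples with covariance $\rho(\I+\tau\T/\sqrt p)+\sigma^2\I$, and compute $\|\T^-/m-\cM_{\wh\theta}\W^-\|_F$. Under $\bbP$ this is $o(1)$, by \eqref{eq:upper}. Under $\bbQ$ it is at least $1/2$ with high probability. Indeed, $\T^-/m$ is then a Gaussian matrix of norm $1/\sqrt2+o(1)$ that is independent of the set $\{\cM_\theta\W^-\}$, and this set has a $p^{-1}$-net of size $\ee^{O(d\log p)}=\ee^{o(m^2)}$.

\begin{theorem}\label{thm:deg}
Every polynomial $f(\W,\T)$ of degree at most $\min\{\rho/2,\sqrt\mu\}$ satisfies
\begin{align}
(\bbE_\bbP f-\bbE_\bbQ f)^2\le\frac{32}{\rho}\Var_\bbQ f.
\end{align}
\end{theorem}

\textit{Outline of Proof:} As in~\cite{kmw}, only invariant polynomials matter. There are at most $(2\ell)^\ell$ independent invariants of degree $\ell$, and each has squared correlation $O(\rho^{-\ell})$ between $\W$ and $\T$.

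\begin{proof}[Proof of Theorem~\ref{thm:deg}]
The matrix $\W/\sqrt2$ is a standard Gaussian vector in the space of symmetric matrices, and $\Lambda:\W\mapsto\mb{Q}\W\mb{Q}^T$ satisfies $\Lambda\Lambda^T=\I$. Products of a Hermite polynomial in $\W$ and one in $\T$ form an orthonormal basis under $\bbQ$. Given $\mb{Q}$, such a product has mean zero under $\bbP$ unless both factors have the same degree $\ell$. In that case its mean is the corresponding entry of $\Lambda^{\otimes\ell}$ restricted to symmetric tensors. Let $\mc{G}_\ell$ be the expectation of this restriction. By Cauchy--Schwarz, it suffices to bound the sum of $\|\mc{G}_\ell\|_F^2$ over $1\le\ell\le\min\{\rho/4,\sqrt\mu/2\}$. After reordering indices, $\mc{G}_\ell$ is a restriction of $\bbE\U^{\otimes2\ell}\otimes\bbE\V^{\otimes2\ell}$.

We first bound the rank. The orthogonally invariant tensors in $(\bbR^u)^{\otimes2\ell}$ are spanned by the products of Kronecker deltas indexed by perfect matchings of $[2\ell]$ (see~\cite[Section~3]{kmw}). The range of $\mc{G}_\ell$ is invariant under the orthogonal groups of both modes. It is also invariant under permuting the $\ell$ matrix factors and transposing each of them. So its dimension is at most the number of orbits of pairs of matchings under the latter group. The orbits of the first matching correspond to the integer partitions of $\ell$, and there are $(2\ell-1)!!\le\ell^\ell$ choices of the second. Hence $\operatorname{rank}\mc{G}_\ell\le(2\ell)^\ell$.

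We next bound the spectral norm. The Gram matrix of the matching tensors in dimension $u$ has nonnegative entries, diagonal $u^\ell$, and row sums $u(u+2)\cdots(u+2\ell-2)\le u^\ell\ee^{\ell^2/u}$. For $u\ge\mu\ge4\ell^2$, its eigenvalues therefore lie in $[0.7u^\ell,1.3u^\ell]$. The map $\bbE\U^{\otimes2\ell}$ projects onto the invariant tensors in dimension $p_1$ and then restricts all indices to $[m_1]$. It sends each matching tensor to the same matching tensor in dimension $m_1$. So $\|\bbE\U^{\otimes2\ell}\|_2^2\le2(m_1/p_1)^\ell$, and $\|\mc{G}_\ell\|_2^2\le4\rho^{-\ell}$.

Since $2\ell/\rho\le1/2$, we conclude that
\begin{align*}
\sum_\ell\|\mc{G}_\ell\|_F^2\le4\sum_\ell\Big(\frac{2\ell}{\rho}\Big)^\ell\le\frac8\rho\sum_{\ell\ge1}\ell\,2^{1-\ell}=\frac{32}{\rho}.\tag*{\qedhere}
\end{align*}
\end{proof}

\section{Discussion and Conclusion}

\begin{table}[t]
\renewcommand{\arraystretch}{1.5}
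\caption{Order-wise minimax risk for general coefficients ($\Sig_0=\I$, typical $\W$, large $N$)}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Dictionary} & \textbf{Risk} & \textbf{Computation}\\
\hline
Unstructured & does not tend to zero & \\
\hline
KS, lower bound of~\cite{sbs16} & at least $\rho d/(N\,\mathrm{SNR})$ & \\
\hline
KS, comparable dimensions & $(1+1/\mathrm{SNR})^2d/N$ & polynomial time\\
\hline
KS, $d\log p\le c\mu^3$ & $\rho^2(1+1/\mathrm{SNR})^2d/N$, up to $\log(2\rho)$ & for large $\rho$, tests need degree above $\min\{\rho/2,\sqrt\mu\}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the results. For comparable dimensions and SNR of constant order, the general-coefficient lower bound of~\cite{sbs16} has the correct order, and a polynomial-time estimator attains it. At other SNR values the worst case over coefficient distributions is larger: the risk grows as $\mathrm{SNR}^{-2}$ in heavy noise and stays of order $d/N$ without noise. The benefit of Kronecker structure is thus more than a smaller parameter count. It makes the dictionary learnable from data, including Gaussian data, from which an unstructured dictionary cannot be learned at all.

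The results have limits. The coefficient covariance must be known, as in~\cite{sbs16}, and typical in the sense of \eqref{eq:sig}. Exactly isotropic coefficients, including the uniform sparse model of~\cite{sbs16}, are not covered, because their second moments do not identify the dictionary. The exponent in the running time is too large for practical use. Theorem~\ref{thm:deg} concerns low-degree polynomials only and does not prove hardness for all algorithms. It remains open to extend Theorem~\ref{thm:alg} to nonseparable $\Sig_0$, and to remove the factor $\log(2\rho)$ from Theorem~\ref{thm:rate}.

\end{document}
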